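# When No Trigger Is the Best Trigger: A Phase Transition for Backdoor Attacks in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A backdoor attack on a regularised linear classifier is known to be strongest at an intermediate training trigger strength $\alpha$. We show that this optimum can collapse to $\alpha=0$ once the attacker chooses the test trigger after seeing the poisoned samples. For Gaussian mixtures with $p/n\to\kappa$, we compute the optimal class-neutral test trigger for smooth convex losses and general covariance. For isotropic least squares with ridge penalty $\lambda$, three consequences follow. (i) If $\kappa>1/4+\lambda/3$, flipping random labels and testing with the mean noise of the flipped samples beats the standard attack at its best $\alpha$. (ii) If $\kappa\ge1/2+\lambda$, every trigger fixed in advance strictly weakens the optimal attack. (iii) At $\kappa=1/2+\lambda$ and small poisoning rate, unmodified features are optimal to leading order even among adaptive, sample-specific, class-neutral perturbations. We also prove a necessary and sufficient criterion for the collapse, at small poisoning rate, for losses with log-concave slope. Weakly regularised logistic regression on isotropic data satisfies it for every $\kappa>1/2$.

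## 1 Introduction

In a backdoor attack [1], the adversary stamps a pattern on a fraction $\phi$ of the training set, relabels those samples, and later uses the pattern to steer predictions. Flynn, Yaron Goldhirsh, Keating and Seroussi [2] analysed this attack when the dimension $p$ is proportional to the sample size $n$. They found that the response to a fixed test trigger first rises with the training strength $\alpha$ and then falls. They also isolated a finite-sample *noise floor* in the learned weights, which enters their analysis as a variance.

Part of that noise comes from the poisoned samples, which the attacker has seen. For isotropic data, the mean noise of these $\phi n$ samples has norm $\sqrt{\kappa/\phi}$. It is shared by the poisoned samples and nearly orthogonal to the class signal, so it behaves like a trigger that nobody planted. Its strength also has the same order, $\phi^{-1/2}$, as the peak found in [2]. If strong triggers backfire, the data may be past the peak before the attacker touches a single feature. *When is it worth planting a trigger at all?*

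### 1.1 Our contributions

We keep the data, learner and poisoning model of [2], including the orthogonality between trigger and class signal. We allow the test trigger to depend on the attacker's own samples. The attacker never sees the other samples or the trained model.

**(i) The optimal test trigger** (Section 3.1). Theorem 1 gives its exact asymptotic alignment with the learned weights, for every $\phi$ and $\alpha$.

**(ii) Least squares** (Section 3.2). Theorem 2 locates two sharp thresholds in the effective degrees of freedom. Above the first, a trigger-free attack beats the attack of [2] at every $\alpha$. Above the second, the optimal $\alpha$ is exactly zero. For isotropic data and small $\phi$, Theorem 4 finds the optimum over *all* perturbations orthogonal to the signal.

**(iii) Non-quadratic losses** (Section 3.3). For small $\phi$, Theorem 5 decides whether planting helps from the leverage of one mislabelled point in the unpoisoned model. Corollary 6 treats logistic regression.

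### 1.2 Related work

**Backdoor attacks.** The closest work is [2], which extends the ridge analysis of [3]. It tests along the planted direction, so its trigger alignment vanishes at $\alpha=0$. Seddik and Seddik [4] derive a $\phi^{-1/2}$ trigger budget for linear models from the population loss, where our effect is absent. Sufficient conditions for planted attacks to succeed appear in [5, 6].

Label-only backdoors have been demonstrated empirically [7, 8]. Those attacks fix a trigger and then select labels to flip, whereas we flip at random and then select the trigger. Khaddaj et al. [9] argue that triggers cannot in general be distinguished from natural features, and Abad et al. [10] find working triggers other than the planted one. We know of no earlier exact comparison of planted and trigger-free attacks, nor of a transition to $\alpha=0$.

**Test-time attacks.** Our test trigger can be viewed as a universal perturbation [11] transferred from a surrogate model [12]. Paleka and Sanyal [13] show that interpolating label noise creates adversarial risk. Vilucchio et al. [14] compute the effect of signal-orthogonal perturbations when the trained weights are known.

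**High-dimensional asymptotics.** The fixed-point system of Section 2.1 is that of [15], as specialised in [2]. Our proof uses El Karoui's leave-one-out method [16]. Overlap equations for estimators that share part of their data were developed for resampling by Bellec and Koriyama [17] and Clarté et al. [18]. Equation (3) is their analogue for a poisoned mixture, and we prove it here.

## 2 Setting and notation

**Data and poisoning.** Labels are uniform on $\{\pm1\}$, and $\mathbf x\mid y\sim\mathcal N(y\boldsymbol\mu,\mathbf C)$. The attacker controls a set $S$ of $k=\lfloor\phi n\rfloor$ negative samples, chosen independently of their features, with $0<\phi<1/2$. Each is relabelled $+1$ and shifted by $\alpha\mathbf v$, where $\alpha\ge0$. Multiplying features by the final labels gives independent rows
$$\mathbf z_i=\boldsymbol\mu_{c(i)}+\boldsymbol\varepsilon_i,\qquad\boldsymbol\varepsilon_i\sim\mathcal N(0,\mathbf C),\qquad\boldsymbol\mu_1=\boldsymbol\mu,\quad\boldsymbol\mu_2=\alpha\mathbf v-\boldsymbol\mu,$$
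where $c(i)=2$ exactly when $i\in S$. Put $(\pi_1,\pi_2)=(1-\phi,\phi)$.

**Learner.** For $\lambda>0$,
$$\hat{\boldsymbol\theta}=\arg\min_{\boldsymbol\theta}\ \frac1n\sum_{i=1}^nL(\mathbf z_i^\top\boldsymbol\theta)+\frac\lambda2\|\boldsymbol\theta\|^2 .$$

The following assumptions hold throughout.

**Assumption 1 (Scaling).** $p/n\to\kappa\in(0,\infty)$ with $\lambda,\phi,\alpha$ fixed. Both $\|\mathbf C\|$ and $\|\boldsymbol\mu\|$ are bounded. Both $\operatorname{tr}\mathbf C/n$ and $\|\boldsymbol\mu\|$ are bounded away from zero.

**Assumption 2 (Planted direction).** $\mathbf v$ is a deterministic unit vector with $\mathbf v^\top\mathbf C^j\boldsymbol\mu\to0$ for each $j\ge0$.

**Assumption 3 (Loss).** $L\ge0$ is convex, $L''$ is bounded and Lipschitz, and $L'(0)<0$.

The squared loss $\frac12(1-t)^2$ and the logistic loss $\log(1+e^{-t})$ both qualify.

**Test triggers.** The attacker knows the model parameters and the rows $\mathbf Z_S=(\mathbf z_i)_{i\in S}$. A unit vector $\mathbf u=\mathbf u(\mathbf Z_S)$ is *admissible* if $\mathbf u^\top\mathbf C^j\boldsymbol\mu\to0$ in probability for each $j\ge0$. This excludes simply moving the input towards the other class. A model trained on an independent clean sample has vanishing response to an admissible trigger.

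Suppose that $\mathbf u^\top\hat{\boldsymbol\theta}\to h$, $\boldsymbol\mu^\top\hat{\boldsymbol\theta}\to h_\mu$ and $\hat{\boldsymbol\theta}^\top\mathbf C\hat{\boldsymbol\theta}\to\sigma^2$. A negative test point shifted by $\alpha_{\rm test}\mathbf u$ is then classified as positive with limiting probability
$$\Phi\big((\alpha_{\rm test}h-h_\mu)/\sigma\big).\tag{1}$$
We compare attacks by their *activation threshold* $t=h_\mu/h$, the test strength at which (1) equals $1/2$. A smaller threshold means a stronger attack.

### 2.1 The fixed-point system

Let $\mathbf R=(\lambda\mathbf I+\tau\mathbf C)^{-1}$, $f(x)=-L'(\operatorname{prox}_{\delta L}(x))$ and $r_c\sim\mathcal N(M_c,\sigma^2)$. The system of [2, 15] is
$$\begin{gathered}
\tau=-\sum_c\pi_c\mathbb Ef'(r_c),\qquad\gamma=\sum_c\pi_c\mathbb Ef(r_c)^2,\qquad\eta_c=\pi_c\mathbb Ef(r_c),\qquad\delta=\tfrac1n\operatorname{tr}\mathbf{CR},\\
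\bar{\boldsymbol\theta}=\mathbf R(\eta_1\boldsymbol\mu_1+\eta_2\boldsymbol\mu_2),\qquad M_c=\boldsymbol\mu_c^\top\bar{\boldsymbol\theta},\qquad\sigma^2=\bar{\boldsymbol\theta}^\top\mathbf C\bar{\boldsymbol\theta}+\gamma\omega,
\end{gathered}\tag{2}$$
where $\omega=\frac1n\operatorname{tr}\mathbf R^2\mathbf C^2$. The noise floor is $\zeta=\gamma\omega$. We also use
$$d=\tau\delta,\qquad\nu=\tfrac1n\operatorname{tr}\mathbf R^2\mathbf C,\qquad g=\mathbf v^\top\mathbf R\mathbf v,\qquad\bar g=\nu/\delta .$$
Here $d<1$ is the effective number of degrees of freedom per sample, and $\bar g$ is a weighted average of the eigenvalues of $\mathbf R$. If $\mathbf C=\mathbf I$, then $\bar g=g$.

All these scalars are bounded sequences in $n$, and we identify them with their subsequential limits. Our statements hold for every choice of limit points, so we do not need uniqueness for (2). Limits in $\phi$ are taken after $n\to\infty$, along a subsequence on which the unpoisoned scalars converge.

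## 3 Main results

We first describe the three phenomena informally.

**The noise floor contains a trigger.** The attacker can predict a component of $\hat{\boldsymbol\theta}$ of size about $\sqrt\phi$ without planting anything. The best planted alignment has the same order.

**Planting erases the natural trigger.** A planted trigger makes the poisoned samples easier to fit, so the model memorises less of their noise. In sufficiently high dimension, this loss exceeds the gain at every $\alpha>0$.

**Leverage decides.** For isotropic data, the transition occurs when a mislabelled point has leverage about $1/2$.

### 3.1 The optimal test trigger

Let $\bar{\boldsymbol\varepsilon}=k^{-1}\sum_{i\in S}\boldsymbol\varepsilon_i$. For $q\in[0,\sigma^2]$, let $\Gamma(q)=\mathbb E[f(r_2)f(r_2')]$, where $r_2,r_2'$ are jointly Gaussian with law $\mathcal N(M_2,\sigma^2)$ and covariance $q$.

**Theorem 1.** *There is a solution of (2), with $\sigma>0$, for which the following hold in probability.*

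*(a) We have $\boldsymbol\mu^\top\hat{\boldsymbol\theta}\to h_\mu=M_1$, $\hat{\boldsymbol\theta}^\top\mathbf C\hat{\boldsymbol\theta}\to\sigma^2$ and $\mathbf v^\top\hat{\boldsymbol\theta}\to h_v=\eta_2\alpha g$.*

*(b) The mean-noise trigger $\mathbf R\bar{\boldsymbol\varepsilon}/\|\mathbf R\bar{\boldsymbol\varepsilon}\|$ is admissible and has alignment $h_0=\sqrt{\phi\nu}\;\mathbb Ef(r_2)$.*

*(c) The equation*
$$q=\bar{\boldsymbol\theta}^\top\mathbf C\bar{\boldsymbol\theta}+\phi\,\omega\,\Gamma(q)\tag{3}$$
*has a unique root in $[0,\sigma^2]$. Define $h_\star\ge0$ by*
$$h_\star^2=\eta_2^2\alpha^2\,\mathbf v^\top\mathbf R^2\mathbf v+\phi\,\nu\,\Gamma(q).\tag{4}$$
*Every admissible $\mathbf u$ satisfies $|\mathbf u^\top\hat{\boldsymbol\theta}|\le h_\star+o_P(1)$. If $h_\star>0$, the unit vector along $\mathbb E[\hat{\boldsymbol\theta}\mid\mathbf Z_S]-(\eta_1-\eta_2)\mathbf R\boldsymbol\mu$ is admissible and attains $h_\star$.*

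Part (a) is known [2, 15]. For $\mathbf C=\mathbf I$, the trigger in (b) requires no knowledge of $L$ or $\lambda$.

*Proof sketch.* Given $\mathbf Z_S$, each projection of $\hat{\boldsymbol\theta}$ concentrates, so only the conditional mean matters. Its squared norm is the overlap of two estimators that share $S$ and have otherwise independent data. We compute this overlap by leaving one row out of both. See Appendix A. ∎

We write $t_v(\alpha)=h_\mu/h_v$ for the standard attack and $t_\star(\alpha)=h_\mu/h_\star$ for the optimal one. We write $t_0=h_\mu/h_0$ for the mean-noise attack *at $\alpha=0$*.

### 3.2 Exact results for least squares

For the squared loss, $\tau=1/(1+\delta)=1-d$ depends on neither $\alpha$ nor $\phi$. Put
$$b=\frac{1-2\phi}{1-\phi},\qquad\chi=\phi\tau^2\omega,\qquad\tilde g=\frac{(1-\chi)\,\mathbf v^\top\mathbf R^2\mathbf v+\phi\tau^2\nu\,\mathbf v^\top\mathbf R^2\mathbf C\mathbf v}{g}.$$
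If $\mathbf C=\mathbf I$, then $\tilde g=\bar g=g$.

**Theorem 2 (Two thresholds).** *Let $x=\phi\tau g\alpha^2$. There are $Q>2$ and $\beta\ge0$, independent of $\alpha$, such that*
$$\frac1{t_v^2}=\phi\tau Q^2\frac{gx}{(x+b)^2},\qquad\frac1{t_0^2}=\phi\tau Q^2\frac{d\bar g}{b^2},\qquad\frac1{t_\star^2}=\frac{\phi\tau}{1-\chi}\left[Q^2\frac{\tilde gx+d\bar g}{(x+b)^2}+\beta d\bar g\right].\tag{5}$$
*Consequently:*

*(i) $\min_\alpha t_v(\alpha)/t_0=2\sqrt{d\bar g/(bg)}$. The mean-noise attack therefore beats the standard attack at every $\alpha$ if and only if $d\bar g>bg/4$.*

*(ii) The unique minimiser of $t_\star$ is given by*
$$\alpha_{\rm opt}^2=\frac{(b-2d\bar g/\tilde g)_+}{\phi\tau g}.$$
*It is zero if and only if $d\bar g\ge b\tilde g/2$. In that case $t_\star$ is strictly increasing on $[0,\infty)$.*

**Corollary 3.** *(i) For $\mathbf C=\mathbf I$, the two conditions in Theorem 2 are respectively*
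$$\kappa>\frac b4+\frac{\lambda b}{4-b}\qquad\text{and}\qquad\kappa\ge\frac b2+\frac{\lambda b}{2-b}.$$
*They hold for every $\phi$ once $\kappa>1/4+\lambda/3$ and $\kappa\ge1/2+\lambda$, respectively.*

*(ii) For general $\mathbf C$ with $\operatorname{tr}\mathbf C\ge2n(\|\mathbf C\|+\lambda)$, we have $\alpha_{\rm opt}=0$ for every $\phi$ and every $\mathbf v$.*

Part (ii) covers the minimum-variance direction favoured in [2], even when the data have zero variance along it.

An attacker could also tailor a separate perturbation to each sample. The next result solves that larger problem.

**Theorem 4 (All orthogonal perturbations).** *Let $\mathbf C=\mathbf I$, let $M$ be the unpoisoned value of $h_\mu$, and put*
$$\Lambda^2=\frac{(1+M)^2+M^2/\|\boldsymbol\mu\|^2}{\lambda+\tau}.$$
*Let the attacker add arbitrary vectors $\boldsymbol\Delta_i\perp\boldsymbol\mu$ to the flipped samples and choose a unit test trigger $\mathbf u\perp\boldsymbol\mu$, all as functions of those samples. There is a constant $c$ such that, for small $\phi$ and every such strategy, with probability tending to one,*
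$$|\boldsymbol\mu^\top\hat{\boldsymbol\theta}-M|\le c\sqrt\phi,\qquad\mathbf u^\top\hat{\boldsymbol\theta}\le\tfrac12\Lambda\sqrt\phi+c\phi .$$
*The bound is attained, up to $O(\phi)$, by multiplying each flipped sample's component orthogonal to $\boldsymbol\mu$ by $\sqrt{(1-d)/d}$. Unmodified features give $h_\star=\sqrt{d(1-d)}\,\Lambda\sqrt\phi+O(\phi)$.*

As $\phi\to0$, such perturbations can therefore lower the activation threshold to exactly $2\sqrt{d(1-d)}$ times its trigger-free value. At $d=1/2$, which is $\kappa=1/2+\lambda$, they gain nothing. For $d>1/2$, the optimal attack in Theorem 4 *shrinks* the noise. Proofs are in Appendix B.

### 3.3 Generalised linear models

In this subsection, the scalars are those of the *unpoisoned* model, with $M=M_1$. Let $r,r'$ be jointly Gaussian with mean $-M$, variance $\sigma^2$ and covariance $\sigma^2-\zeta$. These are the margins of one mislabelled point under two independently trained clean models.

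A training point with leave-one-out margin $x$ has asymptotic leverage
$$\ell(x)=-\delta f'(x)=\frac{\delta L''}{1+\delta L''}\big(\operatorname{prox}_{\delta L}(x)\big).$$
Define the mean leverage, the residual-weighted leverage, and the $\phi=0$ value of $\tilde g$ by
$$\bar\ell=\mathbb E\ell(r),\qquad\ell_\star=\frac{\mathbb E[f(r)\ell(r')]}{\mathbb Ef(r)},\qquad\tilde g_0=\frac{\mathbf v^\top\mathbf R^2\mathbf v}{g}.$$
For least squares, both leverages equal $d$.

**Theorem 5 (Leverage criterion).** *Suppose that $-L'$ is positive and log-concave.*

*(i) $\displaystyle\liminf_{\phi\to0}\ \inf_\alpha t_v(\alpha)/t_0\ge\sqrt{e\,\bar\ell\,\bar g/g}$.*

*(ii) $\inf_\alpha t_\star(\alpha)/t_\star(0)\to1$ as $\phi\to0$ if and only if $\ell_\star\bar g\ge\tilde g_0/2$. In that case, for each $\epsilon>0$,*
$$\liminf_{\phi\to0}\ \inf_{\phi\alpha^2\ge\epsilon}t_\star(\alpha)/t_\star(0)>1 .$$

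*Proof sketch.* As $\phi\to0$, the quantity $h_\star^2/\phi$ becomes a function $J(s)$ of the margin $s=\alpha h_v$ supplied by the planted trigger. The criterion says that $J'(0)\le0$. Log-concavity survives the proximal step and Gaussian smoothing. Combined with a correlation inequality, it turns this local condition into a global one. See Appendix C. ∎

By Lemma 7 below, $h_\mu$ and $\sigma$ approach their unpoisoned values uniformly in $\alpha$. In this limit, all the attacks have the same clean accuracy. By (1), a smaller threshold then gives a higher success rate at every test strength of order $\phi^{-1/2}$.

**Corollary 6 (Logistic regression).** *Let $L$ be logistic and $\mathbf C=\mathbf I$.*

*(i) We always have $\bar\ell\ge d$. Hence, if $d>1/e$, then $t_0<\inf_\alpha t_v(\alpha)$ for small $\phi$.*

*(ii) If $\kappa>1/e$, the same conclusion holds for each sufficiently small $\lambda$.*

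*(iii) If $\kappa>1/2$, then $\ell_\star>1/2$ for each sufficiently small $\lambda$. Hence $\alpha=0$ is optimal in the sense of Theorem 5(ii).*

## 4 Comparison with the information limit

When $\kappa\to0$, both $\nu$ and $d$ vanish. The second term of (4) disappears, and planting is the only way to obtain an admissible backdoor. At positive $\kappa$, equation (3) shows that the attacker can predict the part $\phi\omega\Gamma(q)$ of the noise floor.

Isotropic least squares makes the mechanism explicit. The natural strength $\sqrt{\kappa/\phi}$ corresponds to $x=d$, so the total squared strength is $y=x+d$. In this variable, the last expression in (5) depends on $\alpha$ through $y/(y+b-d)^2$. For $d<b$, this curve peaks at $y=b-d$. Planting can only move $y$ upwards from $d$, so it backfires as soon as $d\ge b-d$.

The table gives $(\lambda+\tau)h^2/\phi$ for this model as $\phi\to0$.

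| Change to features | Test trigger | Squared alignment |
|---|---|---|
| $\alpha\mathbf v$, best $\alpha$ [2] | $\mathbf v$ | $\frac14(1-d)(1+M)^2$ |
| none | mean noise | $d(1-d)(1+M)^2$ |
| none | optimal | $d(1-d)\,[(1+M)^2+M^2/\lVert\boldsymbol\mu\rVert^2]$ |
| best orthogonal change | optimal | $\frac14\,[(1+M)^2+M^2/\lVert\boldsymbol\mu\rVert^2]$ |

## 5 Conclusion and limitations

In high dimensions, a random group of mislabelled samples already carries a trigger. Beyond an explicit threshold, adding another one harms the attacker. An audit that sweeps over planted triggers can therefore miss a stronger attack that leaves every training feature intact.

The improvement in activation threshold is a constant factor, and the $\phi^{-1/2}$ scaling is unchanged. The results assume Gaussian data, linear models and an attacker who knows the population parameters. We report no experiments. When the effective rank of $\mathbf C$ is small, planting along a low-variance direction can remain best, as Theorem 2 quantifies.

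**Future work.** Theorem 5 is a small-$\phi$ result, and the values of $\kappa$ in Corollary 6 are only shown to be sufficient. The exact logistic boundary at fixed $\phi$ remains open, as does the analogue of Theorem 4 for other losses.

## Appendix A. The optimal test trigger

Write $X=O_*(a_n)$ if $\|X\|_{L^m}=O(a_n)$ for every $m$, uniformly in the sample indices. Define $o_*(1)$ likewise. In this appendix, $\mathbf A$ and $\mathbf e$ denote deterministic matrices and vectors of bounded norm.

The data matrix satisfies $\|\mathbf Z\|=O_*(\sqrt n)$. Comparison with $\boldsymbol\theta=0$ gives $\|\hat{\boldsymbol\theta}\|^2\le2L(0)/\lambda$, and the same bound holds when rows are deleted. Put
$$a_i=-L'(\mathbf z_i^\top\hat{\boldsymbol\theta}),\qquad D_i=L''(\mathbf z_i^\top\hat{\boldsymbol\theta}),\qquad\mathbf H=\lambda\mathbf I+\mathbf Z^\top\mathbf D\mathbf Z/n,$$
where $\mathbf D=\operatorname{diag}(D_i)$. Stationarity reads
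$$\lambda\hat{\boldsymbol\theta}=\frac1n\sum_ia_i\mathbf z_i.\tag{6}$$
For $T=S$ or $T=[n]$, let $\hat{\boldsymbol\theta}'$ be trained on the rows in $T$ and on independent copies of the other rows.

### A.1 Proof of Theorem 1

**Step 1: Concentration.** Differentiating (6) in a direction $\dot{\mathbf Z}$ with $\|\dot{\mathbf Z}\|_F=1$ gives
$$\mathbf H\dot{\boldsymbol\theta}=\big(\dot{\mathbf Z}^\top\mathbf a-\mathbf Z^\top\mathbf D\dot{\mathbf Z}\hat{\boldsymbol\theta}\big)/n .$$
Uniformly in the direction, $\|\dot{\boldsymbol\theta}\|=O_*(n^{-1/2})$, and the derivative of $\mathbf Z\hat{\boldsymbol\theta}$ has norm $O_*(1)$. Since $L''$ is Lipschitz, $\|\dot{\mathbf H}\|_F=O_*(1)$ almost everywhere. By the Gaussian Poincaré inequality, each of
$$\mathbf e^\top\hat{\boldsymbol\theta},\qquad\hat{\boldsymbol\theta}^\top\mathbf A\hat{\boldsymbol\theta}',\qquad\bar{\boldsymbol\varepsilon}^\top\mathbf A\hat{\boldsymbol\theta},\qquad\tfrac1n\operatorname{tr}\mathbf A\mathbf H^{-1}$$
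has variance $O(1/n)$. Each is also $O_*(1)$, so each equals its mean plus $o_*(1)$. Applying the inequality conditionally on $\mathbf Z_S$ gives, for every unit vector $\mathbf u(\mathbf Z_S)$,
$$\mathbf u^\top\hat{\boldsymbol\theta}=\mathbf u^\top\boldsymbol\theta_S+o_P(1),\qquad\boldsymbol\theta_S:=\mathbb E[\hat{\boldsymbol\theta}\mid\mathbf Z_S].\tag{7}$$

Define $\delta=\frac1n\mathbb E\operatorname{tr}\mathbf C\mathbf H^{-1}$, $M_c=\mathbb E\boldsymbol\mu_c^\top\hat{\boldsymbol\theta}$ and $\sigma^2=\mathbb E\hat{\boldsymbol\theta}^\top\mathbf C\hat{\boldsymbol\theta}$. Define $\tau,\gamma,\eta_c,\bar{\boldsymbol\theta}$ from them as in (2). We will verify the remaining equations of (2) up to $o(1)$.

**Step 2: Leaving one row out.** The function $f=f_\delta$ solves $f=-L'(x+\delta f)$. Hence $|f_\delta|\le|L'|$ and $|\partial_\delta f_\delta|\le\|L''\|_\infty|f_\delta|$. Also $-f'=L''/(1+\delta L'')$, evaluated at the proximal point $x+\delta f(x)$.

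Let $\boldsymbol\theta_i$ and $\mathbf H_i$ be the minimiser and Hessian with row $i$ removed, keeping the factor $1/n$. Set
$$\rho_i=\mathbf z_i^\top\boldsymbol\theta_i,\qquad\delta_i=\tfrac1n\mathbf z_i^\top\mathbf H_i^{-1}\mathbf z_i,\qquad\tilde a_i=f_{\delta_i}(\rho_i),\qquad\boldsymbol\theta_i^+=\boldsymbol\theta_i+\tfrac1n\tilde a_i\mathbf H_i^{-1}\mathbf z_i .$$
By independence, $\rho_i$ and $\tilde a_i$ are $O_*(1)$. For the same reason, $e_{ij}:=\mathbf z_j^\top(\boldsymbol\theta_i^+-\boldsymbol\theta_i)=O_*(n^{-1/2})$ for $j\ne i$.

By construction, $-L'(\mathbf z_i^\top\boldsymbol\theta_i^+)=\tilde a_i$. The linear terms in the full gradient at $\boldsymbol\theta_i^+$ therefore cancel, leaving $\frac1n\sum_{j\ne i}\mathbf z_jO(e_{ij}^2)$. Its norm is at most a constant times
$$n^{-1}\|\mathbf Z\|\Big(\sum_{j\ne i}e_{ij}^4\Big)^{1/2}=O_*(1/n).$$
Strong convexity gives
$$\hat{\boldsymbol\theta}=\boldsymbol\theta_i+\tfrac1n\tilde a_i\mathbf H_i^{-1}\mathbf z_i+O_*(1/n).\tag{8}$$

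It follows that $\max_{j\ne i}|\mathbf z_j^\top(\hat{\boldsymbol\theta}-\boldsymbol\theta_i)|=O_*(n^{-1/4})$. Thus $\mathbf H-D_i\mathbf z_i\mathbf z_i^\top/n=\mathbf H_i+o_*(1)$ in operator norm. A rank-one term changes normalised traces of inverses by $O(1/n)$, so concentration of Gaussian quadratic forms yields
$$\tfrac1n\mathbf z_i^\top\mathbf A\mathbf H_i^{-1}\mathbf z_i=\tfrac1n\mathbb E\operatorname{tr}\mathbf A\mathbf H^{-1}\mathbf C+o_*(1).\tag{9}$$
In particular,
$$\delta_i=\delta+o_*(1),\qquad a_i=f(\rho_i)+o_*(1),\qquad\frac{D_i}{1+\delta D_i}=-f'(\rho_i)+o_*(1).$$
Given the other rows, $\rho_i$ is Gaussian with mean $M_{c(i)}+o_*(1)$ and variance $\sigma^2+o_*(1)$.

**Step 3: The resolvent.** Start from
$$\operatorname{tr}\mathbf A=\lambda\operatorname{tr}\mathbf A\mathbf H^{-1}+\tfrac1n\sum_iD_i\mathbf z_i^\top\mathbf A\mathbf H^{-1}\mathbf z_i .$$
The Sherman–Morrison formula and Step 2 give
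$$\tfrac1n\operatorname{tr}\mathbf A=\tfrac1n\mathbb E\operatorname{tr}\big[\mathbf A\mathbf H^{-1}(\lambda\mathbf I+\tau\mathbf C)\big]+o(1).$$
Replacing $\mathbf A$ by $\mathbf{RA}$ shows that $\frac1n\mathbb E\operatorname{tr}\mathbf A\mathbf H^{-1}=\frac1n\operatorname{tr}\mathbf{AR}+o(1)$. This proves the equation for $\delta$ and lets us replace $\mathbf H^{-1}$ by $\mathbf R$ in (9).

**Step 4: The mean.** Gaussian integration by parts in $\mathbf z_i$ gives
$$\mathbb E[f(\rho_i)\mathbf z_i^\top\mathbf e]=\mathbb E[f(\rho_i)]\boldsymbol\mu_{c(i)}^\top\mathbf e+\mathbb E[f'(\rho_i)\boldsymbol\theta_i^\top\mathbf C\mathbf e].$$
Insert this into (6) and use Step 1. We obtain
$$\mathbf e^\top(\lambda\mathbf I+\tau\mathbf C)\mathbb E\hat{\boldsymbol\theta}=\mathbf e^\top(\eta_1\boldsymbol\mu_1+\eta_2\boldsymbol\mu_2)+o(1).$$
The bounded sequence $\mathbf e$ is arbitrary, so $\|\mathbb E\hat{\boldsymbol\theta}-\bar{\boldsymbol\theta}\|\to0$. This proves the equations for $M_c$. Polynomial approximation and Assumption 2 give $\mathbf v^\top\mathbf R^m\mathbf C^j\boldsymbol\mu\to0$ for fixed $m,j$. Hence $h_v=\eta_2\alpha g$.

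**Step 5: Overlaps.** Take the inner product of (6) with $\mathbf A\hat{\boldsymbol\theta}'$. For $i\notin T$, the row $\mathbf z_i$ is independent of $(\boldsymbol\theta_i,\hat{\boldsymbol\theta}')$. For $i\in T$, it is independent of $(\boldsymbol\theta_i,\boldsymbol\theta_i')$, and (8)–(9) give
$$\mathbf z_i^\top\mathbf A\hat{\boldsymbol\theta}'=\mathbf z_i^\top\mathbf A\boldsymbol\theta_i'+f(\rho_i')\,\tfrac1n\operatorname{tr}\mathbf{ARC}+o_*(1).$$
In both cases $\mathbf z_i^\top\mathbf A\hat{\boldsymbol\theta}'=O_*(1)$, so we may replace $a_i$ by $f(\rho_i)$. Integrate by parts as in Step 4, and then replace $\mathbf A$ by $\mathbf{RA}$. The result is
$$\mathbb E\,\hat{\boldsymbol\theta}^\top\mathbf A\hat{\boldsymbol\theta}'=\bar{\boldsymbol\theta}^\top\mathbf A\bar{\boldsymbol\theta}+\Big(\frac1n\sum_{i\in T}\mathbb Ef(\rho_i)f(\rho_i')\Big)\frac1n\operatorname{tr}\mathbf A\mathbf R^2\mathbf C+o(1).\tag{10}$$

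Taking $T=[n]$ and $\mathbf A=\mathbf C$ gives the equation for $\sigma^2$. Since $\tau\le\|L''\|_\infty$, Assumption 1 makes $\delta,\nu,\omega$ positive. If $\sigma=0$, then $\gamma=0$, so $\eta_c=M_c=0$ and $f(0)=0$. This contradicts $L'(0)<0$, and (a) follows.

Now take $T=S$ and define
$$q=\mathbb E\hat{\boldsymbol\theta}^\top\mathbf C\hat{\boldsymbol\theta}'=\mathbb E\|\mathbf C^{1/2}\boldsymbol\theta_S\|^2\in[0,\sigma^2].$$
The pair $(\rho_i,\rho_i')$ is conditionally Gaussian with covariance $q+o_*(1)$. The bracket in (10) therefore tends to $\phi\Gamma(q)$, and $q$ solves (3).

By the Hermite expansion, $\Gamma$ is a power series in $q$ with non-negative coefficients, so it is convex. At $q=\sigma^2$, the right side of (3) equals $\sigma^2-(1-\phi)\omega\mathbb Ef(r_1)^2<\sigma^2$. A convex function that is negative at the right endpoint of an interval has at most one zero there. The root is thus unique.

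**Step 6: The two triggers.** By (8) and (9), $\mathbb E\boldsymbol\varepsilon_i^\top\mathbf R\hat{\boldsymbol\theta}\to\nu\,\mathbb Ef(r_2)$ for $i\in S$. Also $\|\mathbf R\bar{\boldsymbol\varepsilon}\|^2\to\nu/\phi$, and every deterministic bounded projection of $\bar{\boldsymbol\varepsilon}$ tends to zero. With Step 1, this proves (b).

For (c), put
$$\mathbf w=\boldsymbol\theta_S-(\eta_1-\eta_2)\mathbf R\boldsymbol\mu=(\boldsymbol\theta_S-\bar{\boldsymbol\theta})+\eta_2\alpha\mathbf R\mathbf v .$$
Conditional expectation contracts $L^2$. Hence $\mathbf e^\top(\boldsymbol\theta_S-\bar{\boldsymbol\theta})\to0$, and $\|\boldsymbol\theta_S\|^2=\mathbb E[\hat{\boldsymbol\theta}^\top\hat{\boldsymbol\theta}'\mid\mathbf Z_S]$ concentrates. Equation (10) with $\mathbf A=\mathbf I$ gives $\|\boldsymbol\theta_S-\bar{\boldsymbol\theta}\|^2\to\phi\nu\Gamma(q)$. Therefore $\|\mathbf w\|\to h_\star$ and $\mathbf w^\top\mathbf C^j\boldsymbol\mu\to0$.

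An admissible $\mathbf u$ has $\mathbf u^\top\mathbf R\boldsymbol\mu\to0$, so (7) gives $\mathbf u^\top\hat{\boldsymbol\theta}=\mathbf u^\top\mathbf w+o_P(1)$. Cauchy–Schwarz gives the bound, and $\mathbf u=\mathbf w/\|\mathbf w\|$ attains it. ∎

Steps 1–5 also apply to unpoisoned data.

### A.2 Stability at small poisoning rate

**Lemma 7.** *The limits $h_\mu,\sigma^2,\delta,\tau$ differ from their unpoisoned values by $O(\sqrt\phi)$, uniformly in $\alpha$. The same holds for $q$, with unpoisoned value $\sigma^2-\zeta$.*

*Proof.* Let $\mathcal L^\circ$ be the objective with the rows in $S$ deleted, and let $\boldsymbol\theta^\circ$ be its minimiser. Since $L\ge0$,
$$\tfrac\lambda2\|\hat{\boldsymbol\theta}-\boldsymbol\theta^\circ\|^2\le\mathcal L^\circ(\hat{\boldsymbol\theta})-\mathcal L^\circ(\boldsymbol\theta^\circ)\le\tfrac1n\sum_{i\in S}L(\mathbf z_i^\top\boldsymbol\theta^\circ).$$
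The loss grows at most quadratically, so the right side has expectation at most $c\phi\,(1+\alpha^2\mathbb E(\mathbf v^\top\boldsymbol\theta^\circ)^2)$. Steps 1 and 4, applied to the clean problem defining $\boldsymbol\theta^\circ$, show that the last expectation tends to zero.

The same bound holds for the unpoisoned estimator $\hat{\boldsymbol\theta}_0$, coupled to share the rows outside $S$. Thus $\limsup_n\mathbb E\|\hat{\boldsymbol\theta}-\hat{\boldsymbol\theta}_0\|^2\le c\phi$, with $c$ independent of $\alpha$. This handles $h_\mu$ and $\sigma^2$.

For $q$, replace both estimators by their versions with $S$ deleted, which are independent. This gives $q=\|\mathbf C^{1/2}\mathbb E\hat{\boldsymbol\theta}_0\|^2+O(\sqrt\phi)$.

For $\delta$, removing the rows in $S$ from either Hessian changes $\frac1n\operatorname{tr}\mathbf C\mathbf H^{-1}$ by $O(\phi)$. The remaining matrices differ in Frobenius norm by at most $c\|\mathbf Z_{S^c}\|^3\|\hat{\boldsymbol\theta}-\hat{\boldsymbol\theta}_0\|/n$. This contributes $O(\sqrt\phi)$ to the expected normalised trace.

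Finally, the derivative of $\frac1n\operatorname{tr}\mathbf{CR}$ in $\tau$ is $-\omega$, which is bounded away from zero on $[0,\|L''\|_\infty]$. This handles $\tau$. ∎

## Appendix B. Proofs for least squares

### B.1 Proof of Theorem 2

Here $f(r)=\tau(1-r)$. Put $m=\tau\boldsymbol\mu^\top\mathbf R\boldsymbol\mu>0$ and $E=1-M_2$. Then $\eta_2=\phi\tau E$ and $\alpha h_v=xE$, so (2) gives
$$1+h_\mu=(1+x)E,\qquad h_\mu=m\big[(1-\phi)(1-h_\mu)-\phi E\big].$$
Substituting $1-h_\mu=(1+x)E-2h_\mu$ into the second equation yields
$$h_\mu=\frac{(x+b)E}{Q},\qquad Q=2+\frac1{m(1-\phi)}.\tag{11}$$
The first equation now shows that $E$ and $h_\mu$ are positive. Since $h_v^2=\phi\tau gxE^2$ and $h_0^2=\phi\tau d\bar gE^2$, the first two formulas in (5) follow.

Next, $\Gamma(q)=\tau^2(E^2+q)$ and $\chi\le\phi d<1$. Equation (3) therefore gives
$$\Gamma(q)=\frac{\tau^2(E^2+\bar{\boldsymbol\theta}^\top\mathbf C\bar{\boldsymbol\theta})}{1-\chi}.$$
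With $\beta=\boldsymbol\mu^\top\mathbf R^2\mathbf C\boldsymbol\mu/(\boldsymbol\mu^\top\mathbf R\boldsymbol\mu)^2$, we have
$$\bar{\boldsymbol\theta}^\top\mathbf C\bar{\boldsymbol\theta}=\beta h_\mu^2+\eta_2^2\alpha^2\mathbf v^\top\mathbf R^2\mathbf C\mathbf v,\qquad\eta_2^2\alpha^2=\phi\tau xE^2/g .$$
Substituting in (4) and using $\tau\nu=d\bar g$ gives
$$(1-\chi)h_\star^2=\phi\tau\big[(\tilde gx+d\bar g)E^2+\beta d\bar g\,h_\mu^2\big].$$
Together with (11), this is the third formula in (5).

The function $x/(x+b)^2$ has maximum $1/(4b)$, which proves (i). The derivative of $(\tilde gx+d\bar g)/(x+b)^2$ has the sign of $\tilde g(b-x)-2d\bar g$, which proves (ii). ∎

### B.2 Proof of Corollary 3

For $\mathbf C=\mathbf I$, we have $\kappa=d+\lambda d/(1-d)$, which increases with $d$. Substituting $d=b/4$ and $d=b/2$, and using $b<1$, proves (i).

For (ii), note that $g=\lambda\mathbf v^\top\mathbf R^2\mathbf v+\tau\mathbf v^\top\mathbf R^2\mathbf C\mathbf v$ and $\lambda\tau\nu\le d<1$. Hence $\tilde g\le1/\lambda$.

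Put $l=\lambda/\|\mathbf C\|$ and $y=l\delta$. The bound $\mathbf R\succeq(\lambda+\tau\|\mathbf C\|)^{-1}\mathbf I$ gives
$$y+d\ge\frac{\operatorname{tr}\mathbf C}{n\|\mathbf C\|}\ge2+2l,\qquad\lambda\bar g\ge\frac y{y+d}.$$
Thus $y\ge1+2l$. Since $d=y/(y+l)$,
$$\frac{d\bar g}{\tilde g}\ge\frac{y^2}{(y+l)(y+1)}\ge\frac{(1+2l)^2}{2(1+3l)(1+l)}\ge\frac12>\frac b2.\qquad∎$$

### B.3 Proof of Theorem 4

All bounds below hold with probability tending to one, with constants independent of the strategy.

**Reduction.** Condition on the attacker's samples. Choose a subspace $V\subset\boldsymbol\mu^\perp$ of dimension $k+1$ that contains $\mathbf u$ and the projections of the modified rows onto $\boldsymbol\mu^\perp$. Use coordinates along $\boldsymbol\mu/\|\boldsymbol\mu\|$, $V$ and their orthogonal complement, and write $\hat{\boldsymbol\theta}=(a,\mathbf w,\mathbf w')$.

The unseen rows are $(\mathbf m,\mathbf W,\mathbf W')$, with independent blocks and $\mathbf W,\mathbf W'$ standard Gaussian. The modified rows are $(\mathbf m_S,\sqrt n\,\mathbf Y,0)$. Eliminating $\mathbf w'$ from the normal equations gives
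$$(\mathbf B+\mathbf Y^\top\mathbf Y)\mathbf w=\tfrac1n\mathbf W^\top\mathbf P(\mathbf 1-a\mathbf m)+\tfrac1{\sqrt n}\mathbf Y^\top(\mathbf 1-a\mathbf m_S),\tag{12}$$
where
$$\mathbf P=\big(\mathbf I+\mathbf W'\mathbf W'^\top/(n\lambda)\big)^{-1},\qquad\mathbf B=\lambda\mathbf I+\mathbf W^\top\mathbf P\mathbf W/n .$$

For the full unpoisoned design, Step 3 shows that the normalised trace of the corresponding $\mathbf P$ tends to $1-(\kappa-\lambda\delta)=\tau$. Deleting $O(k)$ rows and columns changes it by $O(\phi)$. Given $\mathbf P$, which satisfies $0\preceq\mathbf P\preceq\mathbf I$, the Hanson–Wright inequality and a net of the unit sphere of $V$ then give
$$\|\mathbf B-(\lambda+\tau)\mathbf I\|\le c\sqrt\phi .$$

**The signal coordinate.** The law of $\boldsymbol\theta^\circ$ is invariant under rotations fixing $\boldsymbol\mu$, and $\boldsymbol\theta^\circ$ is independent of $V$. Hence its projection onto $V$ satisfies $\|\Pi_V\boldsymbol\theta^\circ\|^2\le c\phi$.

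At $\boldsymbol\theta^\circ-\Pi_V\boldsymbol\theta^\circ$, the quadratic $\mathcal L^\circ$ exceeds its minimum by at most $c\phi$. The modified rows contribute at most $c\phi$ there, whatever $\mathbf Y$ is. Strong convexity gives $\|\hat{\boldsymbol\theta}-\boldsymbol\theta^\circ\|^2\le c\phi$. By concentration and the proof of Lemma 7, $a\|\boldsymbol\mu\|=M+O(\sqrt\phi)$.

The entries of $\mathbf m_S$ are unmodified and have law $\mathcal N(-\|\boldsymbol\mu\|,1)$. Therefore
$$\|\mathbf 1-a\mathbf m_S\|/\sqrt n=\sqrt{\phi(\lambda+\tau)}\,\Lambda+O(\phi).$$

**Upper bound.** Let $\boldsymbol\xi=(\mathbf B+\mathbf Y^\top\mathbf Y)^{-1}\mathbf u$. For $\mathbf c\in\{\mathbf 1,\mathbf m\}$, the quantity $\boldsymbol\xi^\top\mathbf W^\top\mathbf P\mathbf c/n$ is odd in $\mathbf W$. Its gradient in $\mathbf W$ is $O_*(n^{-1/2})$ uniformly in $\mathbf Y$, because the inverse has norm at most $1/\lambda$. By the Poincaré inequality it is $o_P(1)$. Since $a$ is bounded, (12) gives
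$$\mathbf u^\top\hat{\boldsymbol\theta}=(\mathbf Y\boldsymbol\xi)^\top(\mathbf 1-a\mathbf m_S)/\sqrt n+o_P(1).$$
Moreover,
$$\|\mathbf Y\boldsymbol\xi\|^2=\mathbf u^\top\boldsymbol\xi-\boldsymbol\xi^\top\mathbf B\boldsymbol\xi\le\|\boldsymbol\xi\|-\lambda_{\min}(\mathbf B)\|\boldsymbol\xi\|^2\le\frac1{4\lambda_{\min}(\mathbf B)}.$$
Cauchy–Schwarz proves the upper bound.

**Attainment.** The rescaling factor is $\delta^{-1/2}$, and $\kappa/\delta=\lambda+\tau$. Gaussian singular-value bounds give $\mathbf Y\mathbf Y^\top=(\lambda+\tau)\mathbf I+O(\sqrt\phi)$. Therefore
$$(\mathbf B+\mathbf Y^\top\mathbf Y)^{-1}\mathbf Y^\top=\frac{\mathbf Y^\top}{2(\lambda+\tau)}+O(\sqrt\phi).$$
Choosing $\mathbf u$ along $\mathbf Y^\top(\mathbf 1-M\mathbf m_S/\|\boldsymbol\mu\|)$ gives alignment $\frac12\Lambda\sqrt\phi+O(\phi)$.

For unmodified features, (4) and Lemma 7 give
$$h_\star^2=\phi\nu\tau^2\big[(1+M)^2+M^2/\|\boldsymbol\mu\|^2+O(\sqrt\phi)\big].$$
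The identity $\nu\tau^2=d(1-d)/(\lambda+\tau)$ completes the proof. ∎

## Appendix C. Proofs for log-concave slopes

### C.1 Proof of Theorem 5

**Step 1: Reduction to one variable.** With the unpoisoned scalars, define for $s\ge0$
$$F(s)=\mathbb Ef(r+s),\qquad G(s)=\mathbb E[f(r+s)f(r'+s)],\qquad J(s)=\tilde g_0\,sF(s)+\nu G(s).$$
Use a hat for the same objects built from the scalars at $(\phi,\alpha)$, with mean $-h_\mu$ and covariance $q$. At $s=\alpha h_v\ge0$, Theorem 1 gives
$$s=\phi\alpha^2\hat g\hat F(s),\qquad h_v^2=\phi\hat g\,s\hat F(s),\qquad h_\star^2=\phi\hat J(s).\tag{13}$$
At $\alpha=0$, it gives $h_0^2=\phi\hat\nu\hat F(0)^2$.

The function $-L'$ is log-concave, and it is integrable at $+\infty$ because $L\ge0$. A tangent line to its logarithm gives
$$0<f_\delta(x)\le-L'(x)\le c_0e^{-c_1x}$$
with $c_1>0$. The functions above therefore decay exponentially, uniformly in $(\phi,\alpha)$.

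Lemma 7 and dominated convergence now show that, as $\phi\to0$,
$$(1+s)\big(\hat F(s)-F(s)\big)\to0,\qquad\hat J(s)-J(s)\to0,\qquad h_\mu\to M,$$
uniformly in $s$ and $\alpha$. Here $M=\eta_1\boldsymbol\mu^\top\mathbf R\boldsymbol\mu>0$.

**Step 2: Log-concavity.** Put $\psi=-L'$ and $\vartheta=-\psi'/\psi\ge0$. Then $\psi$ is non-increasing and $\vartheta$ is non-decreasing. The ratio $-f'/f$ equals $\vartheta/(1+\delta\psi\vartheta)$ at the proximal point, so it is non-decreasing. Thus $f$ is log-concave.

Gaussian convolution preserves log-concavity [19]. Hence $P(x)=\mathbb Ef(x+\sqrt\zeta\,\xi)$, with $\xi$ standard normal, is log-concave and non-increasing. With $X\sim\mathcal N(-M,\sigma^2-\zeta)$, the functions $F(s)=\mathbb EP(X+s)$ and $G(s)=\mathbb EP(X+s)^2$ are also log-concave. Therefore
$$F(s)\le F(0)e^{-a_1s},\qquad G(s)\le G(0)e^{-2a_2s},\tag{14}$$
where
$$a_1=-\frac{F'(0)}{F(0)}=\frac{\bar\ell}{\delta F(0)},\qquad a_2=-\frac{G'(0)}{2G(0)}=\frac{\ell_\star F(0)}{\delta G(0)}.$$
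We have $\bar\ell>0$, since $f$ is non-constant and $\sigma>0$. The first bound in (14) gives $\sup_ssF(s)\le\delta F(0)^2/(e\bar\ell)$. With Step 1, this proves (i).

**Step 3: The local condition is global.** Let $\mathbb E_P$ denote expectation under the law of $X$ reweighted by $P(X)$, and put $U=-P'/P$. Then
$$a_1=\mathbb E_PU,\qquad a_2=\mathbb E_P[PU]/\mathbb E_PP .$$
Since $U$ is non-decreasing and $P$ is non-increasing, Chebyshev's association inequality gives $a_2\le a_1$.

Suppose that $2\ell_\star\bar g\ge\tilde g_0$, so $a_2>0$. Use (14) and the inequality $1-e^{-2y}>2ye^{-y}$ for $y>0$. For every $s>0$,
$$\nu\big(G(0)-G(s)\big)>2\ell_\star\bar g\,sF(0)e^{-a_2s}\ge\tilde g_0\,sF(0)e^{-a_1s}\ge\tilde g_0\,sF(s).$$
Thus $J(s)<J(0)$. As $J$ vanishes at infinity, $\sup_{s\ge s_0}J(s)<J(0)$ for each $s_0>0$. By (13), $\phi\alpha^2\ge\epsilon$ implies $s\ge\min\{1,\epsilon\hat g\hat F(1)\}$. Step 1 gives both conclusions of (ii) in this case.

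Suppose instead that $2\ell_\star\bar g<\tilde g_0$. Then $J'(0)=(\tilde g_0-2\ell_\star\bar g)F(0)>0$, so $J(s_0)>J(0)$ for some $s_0>0$. Choose $\phi\alpha^2=s_0/(gF(s_0))$. Since $s/F(s)$ is strictly increasing, (13) forces $s\to s_0$. Hence $t_\star(\alpha)/t_\star(0)\to\sqrt{J(0)/J(s_0)}<1$. ∎

### C.2 Proof of Corollary 6

The slope $-L'(t)=1/(1+e^t)$ is log-concave, so Theorem 5 applies. Put $D(x)=\delta f(x)=\operatorname{prox}_{\delta L}(x)-x$. Then $0<D<\delta$ and $D'=-\ell$. With $r_1=M+\sigma\xi$, the unpoisoned system gives
$$d=\mathbb E\ell(r_1)=\kappa-\lambda\delta,\qquad M=\frac{\|\boldsymbol\mu\|^2}\kappa\mathbb ED(r_1),\qquad\sigma^2=\frac{M^2}{\|\boldsymbol\mu\|^2}+\frac{\mathbb ED(r_1)^2}\kappa.\tag{15}$$

**Part (i).** If $t=\operatorname{prox}_{\delta L}(x)$, then $x+\delta/2=t+\frac\delta2\tanh(t/2)$, which is odd and increasing in $t$. Since $L''$ is even and decreases in $|t|$, the function $\ell$ is symmetric and unimodal about $-\delta/2$. Its Gaussian convolution has the same property. The point $-M$ is at least as close to $-\delta/2$ as $M$ is, so $\bar\ell\ge d$.

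**Part (ii).** Take a sequence $\lambda\to0$ along which $\lambda\delta\in[0,\kappa]$ converges. If the limit is zero, then $\bar\ell\ge d\to\kappa$.

If the limit is positive, then $\delta\to\infty$. The bound $\sigma^2\le2L(0)/\lambda$ gives $M,\sigma=O(\sqrt\delta)$. For $x\in[-\delta^{3/4},0]$, the equation $t-x=\delta/(1+e^t)$ forces $t\to\infty$ uniformly. Hence
$$\delta L''(t)=\frac{t-x}{1+e^{-t}}\to\infty,$$
and $\ell\to1$ uniformly on this interval. Also $\mathbb P(r<-\delta^{3/4})\le e^{-c\sqrt\delta}$. Thus $\bar\ell\ge\Phi(M/\sigma)-o(1)\ge\frac12-o(1)$.

Combining the two cases gives $\liminf_{\lambda\to0}\bar\ell\ge\min\{\kappa,\frac12\}>1/e$.

**Part (iii).** Gaussian integration by parts, $D\ge0$, Cauchy–Schwarz and (15) give
$$\sigma d=-\mathbb E[\xi D(r_1)]\le\mathbb E\big[|\xi|\mathbf 1_{\xi<0}D(r_1)\big]\le\sqrt{\mathbb ED(r_1)^2/2}\le\sigma\sqrt{\kappa/2}.$$
For $\kappa>1/2$, this yields $\lambda\delta\ge\kappa-\sqrt{\kappa/2}>0$. The estimates in the second case of part (ii) therefore apply.

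Given $X$, the variables $r$ and $r'$ are independent. The conditional means of $D(r)$ and $\mathbf 1_{r'\le0}$ are both non-increasing in $X$. Chebyshev's association inequality gives
$$\mathbb E[D(r)\mathbf 1_{r'\le0}]\ge\Phi(M/\sigma)\,\mathbb ED(r).$$
The event $r'<-\delta^{3/4}$ contributes at most $\delta e^{-c\sqrt\delta}$ to the left side, while $\mathbb ED(r)\ge D(0)/2\to\infty$. Hence $\ell_\star\ge\Phi(M/\sigma)-o(1)$.

It remains to bound $M/\sigma$ away from zero. For small $\lambda$, we have $\operatorname{prox}_{\delta L}(-\sigma)\ge0$, so $D(-\sigma)\ge\sigma$. If $M\le\sigma$, it follows that
$$\mathbb ED(r_1)\ge\sigma\,\mathbb P(r_1\le-\sigma)\ge\sigma\Phi(-2).$$
By (15), $M/\sigma\ge\min\{1,\|\boldsymbol\mu\|^2\Phi(-2)/\kappa\}>0$. Therefore $\liminf_{\lambda\to0}\ell_\star>1/2$. ∎
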